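# Establishing Causal Structure with Additional Variables When the Number of Selection Variables Is Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper (1995) showed that independence relationships in selected data distinguish some causal structures and fail to distinguish others. He conjectured that no additional measured variables can distinguish a hidden common cause from separate hidden causes with selection. We keep his assumptions that the network is acyclic and that independence coincides with d-separation. We also assume a known bound $k$ on the number of selection variables; his model has $k=1$. In this setting the conjecture is false: three additional variables can suffice, and two cannot. More generally, every structure has an extension, by linearly many measured variables, whose independence relationships determine it among all networks with arbitrary hidden variables and at most $k$ selection variables. The extension may measure mediators and some formerly hidden common causes. We characterize exactly the structures that can be determined with all their arcs left intact.

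## Introduction

Two variables may be dependent in a database because one causes the other, because they have a hidden common cause, or because of the way cases entered the database. These explanations have different scientific consequences, so we would like to know when observation can decide among them.

Cooper [4] studied this question for variables $x$ and $y$ with known causes $w$ and $z$. He represented entry into the database by a single variable $s$. His Theorem 2 distinguishes each of four structures with selection from seven alternatives. His Theorem 4 gives three pairs of structures that d-separation cannot distinguish. The third pair is

$$w\to x\leftarrow h\to y\leftarrow z \qquad\text{and}\qquad w\to x\leftarrow h_1\to s\leftarrow h_2\to y\leftarrow z, \tag{1}$$

where $h,h_1,h_2$ are hidden. He left open whether additional variables could separate the pairs, and conjectured that for (1) they cannot. He suggested that a common cause might have to be observed before its existence could be known.

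Spirtes, Meek and Richardson [10] showed that some causal paths can be inferred despite hidden variables and selection. Their approach led to ancestral graphs [9], to Zhang's complete rules for orienting the edges of such graphs [15], and recently to a complete method for identifying causal effects from the result [3]. This theory permits any number of selection variables. It therefore cannot establish a hidden common cause, or an arc from a cause of selection to a measured variable, since either can be replaced by one more selection variable (Theorem 3 below). Other work uses interventions or constraints beyond independence [1, 2, 5]. Here we use only independence, and we retain a bound $k$ on the number of selection variables.

We prove two main results under that bound. Theorem 1 gives an exact condition for selection to imitate a hidden common cause as in (1), and it yields a smallest counterexample to the conjecture. Theorem 2 shows that for *every* structure there are additional variables that would distinguish it from *all* alternatives. It also determines when this is possible with every arc of the structure remaining direct. Neither result needs background knowledge of causes. Theorem 2 constructs a suitable larger network; it does not say that such variables are available in every application.

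## Causal Networks with Hidden and Selection Variables

Let $O$ be a finite set of measured variables and $S$ a set of selection variables. A *network* is a graph on $O\cup S$ with directed and bidirected arcs, with no directed cycle and no directed arc out of $S$. An arc $u\leftrightarrow v$ stands for $u\leftarrow h\to v$ with $h$ hidden. A pair may have arcs of both kinds. A *$k$-network* has $|S|=k$. Selection variables may be isolated, so $k$ acts as an upper bound.

The *projection* of a network onto a set of nodes has $u\to v$ when there is a directed path from $u$ to $v$ whose interior nodes are all omitted. It has $u\leftrightarrow v$ when there is a path with arrowheads at both ends whose interior nodes are all omitted and have no converging arrows. Projection preserves ancestry and d-separation among the retained nodes, and it can be done in stages [8, 11]. Thus networks represent arbitrary arrangements of hidden variables.

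We write $\mathrm{An}(T)$ for the nodes in $T$ and their ancestors, and $A(G)=O\cap \mathrm{An}(S)$ for the measured causes of selection in $G$. When $T=\mathrm{An}(T)$, a *district* of $T$ is a connected component of $T$ under the bidirected arcs. Its *block* consists of the measured nodes that belong to the district or are parents of its members. For $X\subseteq O$, let $G^X$ be the undirected graph on the measured nodes of $\mathrm{An}(X\cup S)$ that joins two nodes when they share a block of that set. We use the following form of d-separation, due to Richardson [7].

> For disjoint $P,Q,R\subseteq O$, the set $R\cup S$ d-separates $P$ from $Q$ if and only if every path from $P$ to $Q$ in $G^{P\cup Q\cup R}$ meets $R$.

We then say that $R$ *separates* $P$ from $Q$. Let $I(G)$ be the set of these relationships. We say that $G$ *realizes* $I(G)$, and that networks realizing the same set are *equivalent*. As in [4], we assume that the data reveal exactly $I(G)$.

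Two measured variables are *adjacent* if no set separates them. The *skeleton* is the undirected graph of adjacencies. The graph $G^X$ grows with $X$ and depends only on $\mathrm{An}(X\cup S)$, which gives three standard facts.

* **(F1)** Variables $u,v$ are adjacent exactly when they are joined in $G^{\{u,v\}}$. Otherwise the other measured members of $\mathrm{An}(\{u,v\}\cup S)$ separate them. In particular, every arc between measured variables is an adjacency, and $G^\emptyset$ is the skeleton restricted to $A(G)$.
* **(F2)** If $\emptyset$ separates $u$ from $v$ and $\{m\}$ does not, then $m\notin \mathrm{An}(\{u,v\}\cup S)$.
* **(F3)** If the district of a measured variable $y$ in $\mathrm{An}(\{y\}\cup S)$ meets a district $\Delta$ of $\mathrm{An}(S)$, then $y$ is adjacent to every other member of the block of $\Delta$.

We call a network *plain* if it satisfies the following conditions.

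* **(P1)** No bidirected arc has an end in $\mathrm{An}(S)$.
* **(P2)** No bidirected arc joins a node to one of its ancestors.
* **(P3)** No path of two or more bidirected arcs, with ends $p$ and $q$, lies within $\mathrm{An}(\{p,q\})$.

**Lemma 1.** In a plain network, two adjacent variables that are not both in $\mathrm{An}(S)$ are joined by an arc.

**Proof** The two variables $p,q$ lie in the block of a district $\Delta$ of $\mathrm{An}(\{p,q\}\cup S)$. One of them is outside $\mathrm{An}(S)$, and $\Delta$ contains it or one of its children. By (P1), $\Delta$ misses $\mathrm{An}(S)$, so $\Delta\subseteq\mathrm{An}(\{p,q\})$. If both variables lie in $\Delta$, then (P3) gives $p\leftrightarrow q$.

Otherwise, say $p\notin\Delta$. Then $p$ is a parent of some $d\in\Delta$, and $d$ must be an ancestor of $q$. Hence $\Delta\subseteq \mathrm{An}(\{q\})$, so $q$ has no child in $\Delta$ and must belong to $\Delta$. Now (P2) gives $\Delta=\{q\}$, and so $p\to q$. $\square$

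## The Causes of Selection

This section collects the tools we need concerning $A(G)$. They adapt familiar ideas about moral graphs [12] and about orienting the chordal parts of ancestral graphs [15].

A node of an undirected graph is *simplicial* if its neighbors are pairwise adjacent. Repeatedly deleting simplicial nodes from $G^\emptyset$ leaves the *core* of $G$. Its node set $U$ is the largest subset of $A(G)$ in which every node has two nonadjacent neighbors, so the order of deletion does not matter.

**Lemma 2.** Equivalent networks have the same core.

**Proof** Let $G'$ be equivalent to $G$. By symmetry and the maximality of the core, it suffices to show $U\subseteq A(G')$. Otherwise, let $v$ be the last node of $U\setminus A(G')$ in a topological order of $G'$. Let $p,q\in U$ be nonadjacent neighbors of $v$. In $G'$, the node $v$ is not an ancestor of $p$, of $q$, or of a selection variable. By (F1), some set omitting $v$ separates $p$ from $q$. This contradicts the path $p-v-q$ in $G^\emptyset$. $\square$

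A *$k$-decomposition* of an undirected graph $H$ is a $k$-network $D$ without bidirected arcs in which every node is an ancestor of $S$ and $D^\emptyset=H$. The *family* of a node consists of its parents, together with the node itself if it is measured. The node is the *head* of its family. Thus $D^\emptyset=H$ says that every family is a clique of $H$ and every edge of $H$ lies in a family. Every graph has a decomposition, with one selection variable for each edge and each node.

**Lemma 3.** Let $G$ be a $k$-network and $\prec$ a topological order of $\mathrm{An}(S)$. For each $v\in\mathrm{An}(S)$, take the block of its district in $\{u:u\preceq v\}$, and make the members of that block other than $v$ the parents of $v$ in a new network $D$. Then:

1. $D$ is a $k$-decomposition of $G^\emptyset$ and contains every directed arc of $G$ within $\mathrm{An}(S)$.
2. If $u\leftrightarrow v$ in $G$ and $u\prec v$, then the family of $u$ in $D$ consists of parents of $v$.

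The core of $G$ also has a $k$-decomposition.

**Proof** Each family of $D$ lies in a block of $\mathrm{An}(S)$. Conversely, the block of a district of $\mathrm{An}(S)$ is the family of the last node of that district. So $D^\emptyset=G^\emptyset$. The arcs of $D$ respect $\prec$ and include the directed arcs of $G$ within $\mathrm{An}(S)$, which proves part 1. In part 2, the district used for $u$ is contained in the district used for $v$.

For $X\subseteq A(G)$ we have $G^X=G^\emptyset$, and deleting a simplicial node does not affect separation among the remaining nodes. The projection of $G$ onto $U\cup S$ therefore has the core as its skeleton. All its nodes are ancestors of $S$, so part 1 applied to it proves the last assertion. $\square$

**Lemma 4.** Let $H$ be obtained from $G^\emptyset$ by zero or more successive deletions of simplicial nodes, and let $D$ be a decomposition of $H$. Then $G$ is equivalent to a network whose subgraph on $\mathrm{An}(S)$ is $D$, which satisfies (P1) and (P2), and in which every adjacent pair not contained in $H$ is joined by an arc.

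**Proof** We start from a construction of Richardson and Spirtes [9, Theorem 4.18 and Section 6]. Begin with the nodes $O$, and give each adjacent pair in $A(G)$ a new selection variable as a common child. For every other adjacent pair, draw $u\to v$ if $u\in\mathrm{An}(\{v\}\cup S)$ in $G$, and draw $u\leftrightarrow v$ if this holds in neither direction. They prove that the result is equivalent to $G$.

Also give each member of $A(G)$ a selection variable of its own, which at most adds isolated nodes to the graphs used for separation. The resulting network $N$ has $N^\emptyset=G^\emptyset$. It satisfies (P1), (P2) and the condition on adjacent pairs.

By (P1), each $N^X$ is the union of $N^\emptyset$ and cliques that do not depend on the arcs inside $\mathrm{An}(S)$. We may therefore replace the subgraph on $\mathrm{An}(S)$ by any decomposition of $N^\emptyset$.

Now let $v$ be simplicial in $N^\emptyset$. Form $N_1$ by using a decomposition of $N^\emptyset-v$ instead, and making the neighbors of $v$ in $N^\emptyset$ its parents. If $v\in\mathrm{An}(X)$ in $N_1$, then $N_1^X=N^X$. Otherwise $v\notin X$, the node $v$ is simplicial in $N^X$, and $N_1^X=N^X-v$. So $N_1$ is equivalent to $N$, and it retains the three required properties. Repeat this step until $H$ is reached, and then insert $D$. $\square$

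We say that a set of relationships is *tight* for $k$ if it can be realized with $k$ selection variables but not with fewer.

**Lemma 5.** Let $G$ be a $k$-network with $I(G)$ tight for $k$. Then every district of $\mathrm{An}(S)$ has a nonempty block, and every component of $G^\emptyset$ meets the core.

**Proof** Take $D$ from Lemma 3, and let $H$ be the union of the components of $G^\emptyset$ that meet the core. The other components can be removed by deleting simplicial nodes. Each family of $D$ lies within one component. If either assertion fails, some selection variable has no parent in $H$. Deleting all such selection variables, and all measured nodes outside $H$, leaves a decomposition of $H$ with fewer than $k$ selection variables. Lemma 4 then contradicts tightness. $\square$

## Distinguishing a Hidden Common Cause from Selection

In our notation, the structures in (1) differ by having $x\leftrightarrow y$ or $x\leftrightarrow s\leftrightarrow y$. We say that $x$ and $y$ have a *hidden common cause* if some bidirected arc has node-disjoint directed paths, possibly of length zero, from its two ends to $x$ and $y$.

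A *selection set* for $I$ is a set $A(G)$, where $G$ realizes $I$ with any number of selection variables. A variable is *excluded* if it belongs to no selection set. Fact (F2) gives a simple test that suffices for exclusion.

**Theorem 1.** Let $I$ be realized by a $k$-network. Let $x$ and $y$ be adjacent excluded variables, neither of which is an ancestor of the other in any network realizing $I$.

(a) Some $k$-network realizing $I$ contains $x\leftrightarrow s\leftrightarrow y$ for a selection variable $s$ if and only if the skeleton restricted to some selection set has a $k$-decomposition in which all parents of some selection variable are adjacent to both $x$ and $y$. The network can then be chosen without the arc $x\leftrightarrow y$. This condition holds whenever $I$ is not tight for $k$.

(b) Suppose that $I$ is tight for $k$, and that every path in the skeleton from $y$ to the core has an excluded interior node. Then in every $k$-network realizing $I$, the variables $x$ and $y$ have a hidden common cause, and no bidirected arc joins $y$ to $\mathrm{An}(S)$.

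**Proof** (a) Given a network containing $x\leftrightarrow s\leftrightarrow y$, apply Lemma 3. The parents of $s$ in $D$ lie in the block of the district of $s$ in $\mathrm{An}(S)$. By (F3), they are adjacent to both $x$ and $y$.

Conversely, insert the given decomposition using Lemma 4. The resulting network contains $x\leftrightarrow y$, and the parents of the specified selection variable $s$ are parents of both $x$ and $y$. Replace $x\leftrightarrow y$ by $x\leftrightarrow s\leftrightarrow y$. Ancestry is unchanged. In a set $\mathrm{An}(X\cup S)$ containing $x$ or $y$, the only effect is to add $s$ to their district, whose block already contains the parents of $s$. In any other such set there is no effect. The new network is therefore equivalent.

If $I$ is not tight, apply Lemma 3 to a network with fewer selection variables, and add isolated ones.

(b) Let $G$ be a $k$-network realizing $I$. By Lemma 5, a neighbor of $y$ in $A(G)$ would give a path from $y$ to the core with no excluded interior node. So $y$ has no such neighbor. By Lemma 5 and (F3), the district of $y$ in $\mathrm{An}(\{y\}\cup S)$ misses $\mathrm{An}(S)$. This proves the last assertion.

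The variables $x,y$ share a block of $T=\mathrm{An}(\{x,y\}\cup S)$. Neither has a child in $T$, so $T$ contains a path of bidirected arcs $y=d_0,d_1,\dots,d_r=x$. Let $d_j$ be its first node outside $\mathrm{An}(\{y\}\cup S)$. Then $d_j$ is an ancestor of $x$. By the preceding paragraph, $d_{j-1}$ is not in $\mathrm{An}(S)$, so it is an ancestor of $y$. A directed path from $d_j$ to $x$ contains no ancestor of $y$. It is therefore disjoint from any directed path from $d_{j-1}$ to $y$. $\square$

### Example

Take $k=1$ and three additional variables $a,b,c$, with arcs

$$w\to x\leftrightarrow y\leftarrow z,\qquad w\to a\to b\to c\to s\leftarrow w. \tag{2}$$

For instance, $w$ might influence hospital admission both directly and through a sequence of three recorded complications. The relationships among $w,x,y,z$ alone are exactly those of the structures in (1).

**Corollary.** Every 1-network equivalent to (2) contains $x\leftrightarrow y$ and does not contain $x\leftrightarrow s\leftrightarrow y$. In contrast, suppose that a 1-network with at most two additional variables contains $x\leftrightarrow y$ and has the relationships of (1) on $w,x,y,z$. Then some equivalent 1-network contains $x\leftrightarrow s\leftrightarrow y$ and lacks $x\leftrightarrow y$.

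**Proof** In both cases, apply (F2) to $w,y$ with $m=x$, and to $x,z$ with $m=y$. This shows that $x$ and $y$ are excluded and that neither can be an ancestor of the other.

The core of (2) is the cycle $w-a-b-c-w$, so the relationships are tight for $k=1$ by Lemma 2. Every path from $y$ to the core passes through $x$, and Theorem 1(b) applies. The only path from $x$ to $y$ in the skeleton is the edge between them, so the hidden common cause must be the arc $x\leftrightarrow y$.

With at most two additional variables, the core has at most four nodes. If it were nonempty, it would be a chordless four-cycle containing $w$ and $z$. But $\emptyset$ separates $w$ from $z$. So the core is empty, and Lemma 4 realizes the relationships without selection. Theorem 1(a) now applies. $\square$

If we prefer that none of $w,x,y,z$ influence selection, we can place the cycle on four new variables, and the same proof works. In either version, the cycle shows where the selection variable acts, and so rules it out as an explanation of the dependence between $x$ and $y$.

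## Establishing a Causal Structure with Additional Variables

We now turn to arbitrary structures. Let $G$ be a $k$-network with measured variables $V$. An *extension* of $G$ is a $k$-network $G^*$, with measured variables $O\supseteq V$, whose projection onto $V\cup S$ is $G$.

The extension *establishes* $G$ if every $k$-network equivalent to $G^*$ also projects to $G$, after renaming its selection variables. It establishes $G$ *arc for arc* if every such network has $G$ as its induced subgraph on $V\cup S$ as well. In the second case, the data show that each directed arc of $G$ remains direct and that each hidden common cause remains unmeasured.

**Theorem 2.** Let $G$ be a $k$-network with $n$ measured variables and $\ell$ bidirected arcs.

(a) Some extension establishes $G$ arc for arc if and only if $G$ is plain. In that case $5n+31k$ additional variables suffice.

(b) Whether or not $G$ is plain, some extension with at most $5n+12\ell+31k$ additional variables establishes $G$.

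**Proof** *Necessity in (a).* By Lemmas 3 and 4, any extension is equivalent to a $k$-network satisfying (P1) and (P2). These conditions pass to induced subgraphs, so $G$ must satisfy them. Suppose that a path with ends $p,q$ violates (P3). Any ancestral set containing $p$ and $q$ contains this path. Adding the arc $p\leftrightarrow q$ if it is absent, or deleting it if it is present, therefore changes no district. This gives an equivalent network with a different induced subgraph.

*Sufficiency in (a).* Let $G$ be plain. We proceed in five steps.

*Step 1: The extension.* For each $s\in S$, let $\pi(s)$ be its parent set in $G$. Add six variables $a,b,c,d,e,q$, a separate copy for each $s$, with arcs

$$a\to c\to e,\quad b\to d\to e,\quad a\to q,\quad b\to s,\quad e\to q,\quad e\to s,\quad q\to s,$$

and with $p\to q$ for every $p\in\pi(s)$.

Call a variable *anchored* if it belongs to $A(G)$ or is a copy of $a,b,c,d$ or $e$. For each anchored $v$, add five variables with arcs

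$$v_1\to v_2\to v_3\to v_4\to g_v\leftarrow v_1,\qquad g_v\to v.$$

Write $Z_v=\{v_1,v_2,v_3,v_4\}$ and $E_v=Z_v\cup\{g_v\}$. Finally, for each $v\in V\setminus A(G)$, add two variables with arcs $f_v\to v\leftarrow f'_v$.

The result $G^*$ is a plain extension of $G$ of the stated size. Put $A=A(G^*)$ and $H=(G^*)^\emptyset$. The set $A$ consists of $A(G)$ and all added variables except the $f_v$ and $f'_v$. Let $F(r)$ denote the family of $r$ in $G^*$. Thus

$$F(g_v)=\{g_v,v_1,v_4\},\quad F(q)=\{q,a,e\}\cup\pi(s),\quad F(s)=\{q,b,e\}\cup\pi(s).$$

For anchored $v$, the family $F(v)$ consists of $v$, $g_v$, and the anchored parents of $v$.

Every node of $H$ has two nonadjacent neighbors. Indeed, each $Z_v$ is a chordless cycle, $g_v$ has neighbors $v_1$ and $v$, and $q$ has neighbors $a$ and $b$. Each anchored $v$ has a child in $A$, and that child is not adjacent to $g_v$. Hence $H$ is the core.

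*Step 2: The families in any decomposition.* Let $D$ be any $k$-decomposition of $H$, and fix a topological order of $D$. Let $W$ consist of the nodes of $A\cup S$ outside the cycles $Z_v$. We define one *type* of family for each member of $W$. A family of $D$ has:

* type $g_v$ if it contains an edge of $Z_v$ and its head is not in $Z_v$;
* type $v$, for anchored $v$, if it contains $g_v$ and $v$;
* type $q$ if it contains $a$ and $q$;
* type $s$ if it contains $b$ and $q$.

Every type occurs. For the last three kinds this holds because every edge lies in a family. For type $g_v$, let $u$ be the last node of $Z_v$. Its two neighbors on the cycle are nonadjacent, so one of them, $p$, is not its parent. A family containing $u$ and $p$ must have its head later than $u$, and hence outside $Z_v$.

Families are cliques. So a family of type $g_v$, or with head in $Z_v$, lies in $E_v$, and a family of any other type $r$ lies in $F(r)$. It follows that no family has two types, and that every family with a type has its head in $W$. There are $|W|$ types and only $|W|$ possible heads. Therefore each type $r$ occurs exactly once, and its head $t(r)$ defines a bijection $t:W\to W$.

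Suppose that $r$ is not one of the $g_v$. Let $m$ be $g_v$, $a$ or $b$, according as $r$ is an anchored $v$, is $q$, or is $s$. An edge from $m$ to another member of $F(r)$ lies in no set $E_u$ and in no other family of $G^*$. In $D$ it can therefore lie only in the family of type $r$. Hence the family of $t(r)$ is exactly $F(r)$. If $r=g_v$ and $t(r)$ is measured, then $t(r)=g_v$ and its family is again $F(r)$. In all cases,

$$\text{if } t(r) \text{ is measured, it is the last member of } F(r). \tag{3}$$

*Step 3: Locating the selection variables.* For each $s$, consider

$$X_s=\{q,s,a,b,g_a,g_b\},\qquad Y_s=\{q,s,c,d,e,g_c,g_d,g_e\}.$$

Inspection of the families shows that each of these sets has the following property: a node of $W$ that belongs to $F(r)$ for one $r$ in the set does so for at least two.

Suppose that $t(r)$ were measured for every $r$ in one of the sets, and choose the latest such $t(r)$. It also belongs to $F(r')$ for some $r'\ne r$ in the set. By (3), $t(r')=t(r)$, which contradicts injectivity. So both $X_s$ and $Y_s$ contain a node that $t$ maps into $S$.

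The $k$ sets $X_s\cup Y_s$ are disjoint, and exactly $k$ nodes are mapped into $S$. Each $X_s\cup Y_s$ thus contains exactly one such node, and that node lies in $X_s\cap Y_s=\{q,s\}$.

For every $r\in W$ other than the selection variables and the copies of $q$, it follows that $t(r)$ is $r$ or a parent of $r$ in $G^*$. No such parent is a copy of $q$. Induction along a topological order of $G^*$, using injectivity, gives $t(r)=r$. The measured one of $t(q),t(s)$ must then be $q$, since the other members of $F(q)\cup F(s)$ are already taken.

After renaming the selection variables, we conclude that **every node of $W$ has the same parents in $D$ as in $G^*$, except that $q$ and $s$ may exchange the parents $a$ and $b$.**

*Step 4: The causes of selection in an equivalent network.* Let $G'$ be any $k$-network equivalent to $G^*$. By Step 2, no $k$-decomposition of $H$ has an isolated selection variable. Lemmas 2 and 3 therefore show that $I(G^*)$ is tight for $k$.

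By Lemma 2, $A\subseteq A(G')$. For $v\in V\setminus A$, fact (F2) gives

$$v\notin\mathrm{An}(\{f_v,f'_v\}\cup S)\quad\text{in } G'. \tag{4}$$

By Lemma 1, the only neighbor of $f_v$ or $f'_v$ is $v$. Lemma 5 now shows that these two variables are also outside $A(G')$. Thus $A(G')=A$.

Let $D$ be obtained from $G'$ by Lemma 3. Suppose that $G'$ has an arc $u\leftrightarrow u'$ within $A\cup S$, with $u\prec u'$. The family of $u$ in $D$ then consists of parents of $u'$. If $u\in W$, the two families have the same type, contrary to Step 2. (For type $g_v$, note that no node of $Z_v$ can have both $v_1$ and $v_4$ as parents.) So $u$ lies in some $Z_v$, and its child $u'$ in $D$ lies in $E_v$.

Each anchored variable, each copy of $q$, and each $s$ is therefore a district by itself in $\mathrm{An}(S)$. Its parents in $G'$ equal its parents in $D$, which Step 3 determined. Also, $D$ contains every directed arc of $G'$ within $A\cup S$. So the only arc between $E_v$ and the rest of $A\cup S$ is $g_v\to v$.

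*Step 5: The remaining arcs.* Every family of $D$ contains an added variable of $A$, and hence so does every block of $\mathrm{An}(S)$ in $G'$. By Lemma 1, these variables have no neighbors outside $A$. Fact (F3) shows that $G'$ has no bidirected arc between $A\cup S$ and its complement. Any arc between these two sets is thus directed out of $A$. It is an adjacency, so by Lemma 1 it is an arc of $G$.

For $v\in V\setminus A$, each of $f_v,f'_v$ has at least one arc in $G'$, since it is adjacent to $v$. All its arcs join it to $v$, and by (4) they have an arrowhead at $v$.

Now let $p,r\in V\setminus A$ be adjacent. By Lemma 1 and (P2), exactly one arc joins them in $G$. We use the reasoning behind Y structures [6, 10, 13] and visible edges [14] to show that no other arc can join them in $G'$.

* Suppose $p\to r$ in $G$. The variables $f_p,r$ are nonadjacent, and every set separating them contains $p$. By (F1) and (4), $p$ is an ancestor of $r$ in $G'$, so $r\to p$ is impossible. An arc $p\leftrightarrow r$ would put $f_p$ and $r$ in one block of $\mathrm{An}(\{f_p,r\}\cup S)$, making them adjacent.
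* Suppose $p\leftrightarrow r$ in $G$. By (P2), $\emptyset$ separates $f_p$ from $r$. An arc $p\to r$ in $G'$ would contradict this, and $r\to p$ is ruled out in the same way.

Project all the $f_v,f'_v$ out of $G'$. This simply deletes them, and the remaining adjacent pairs stay adjacent. The only bidirected arcs with an end in $\mathrm{An}(S)$ lie within the sets $E_v$. Project these sets out too, which again simply deletes them. In what remains, every arc with an end outside $\mathrm{An}(S)$ is an arc of $G$, so the network is plain. By Lemma 1, it contains every arc of $G$ with an end outside $\mathrm{An}(S)$.

Together with Step 4, this shows that $G'$ induces $G$ on $V\cup S$. It remains to project out the copies of $a,b,c,d,e,q$. Each group of six receives arcs only from $\pi(s)$ and sends arcs only to $s$, so no new arc arises. Hence $G'$ also projects to $G$, which completes (a).

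*Part (b).* Replace each bidirected arc $u\leftrightarrow v$ that has an end in $\mathrm{An}(S)$ by $u\leftarrow m\to v$. Replace each other bidirected arc by $u\leftarrow m\leftrightarrow m'\to v$. Here $m,m'$ are new measured variables for each arc. In the resulting network $G_0$, the bidirected arcs are pairwise disjoint, and their ends are parentless nodes outside $\mathrm{An}(S)$. So $G_0$ is plain. It has at most $n+2\ell$ measured variables and projects to $G$. Apply (a) to $G_0$ and project in stages. The number of additional variables is at most $2\ell+5(n+2\ell)+31k$. $\square$

Table 1 applies the theorem to the eleven structures of [4].

*Table 1.* What a suitable extension can establish when $k=1$. Every structure also has the arcs $w\to x$ and $z\to y$.

| Structures in [4] | Other arcs | Established | Arc for arc |
|---|---|---|---|
| Table 1, nos. 1–4 | none; $x\to y$; $x\leftarrow y$; $x\leftrightarrow y$ | yes | yes |
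| Table 2, nos. 1–3 | $x\to s\leftarrow y$, alone or with $x\to y$ or $x\leftarrow y$ | yes | yes |
| Table 2, no. 4 | $x\to s\leftarrow y$ with $x\leftrightarrow y$ | yes | no |
| Table 3, nos. 1–3 | $x\to s\leftrightarrow y$; $x\leftrightarrow s\leftarrow y$; $x\leftrightarrow s\leftrightarrow y$ | yes | no |

Cooper's suggestion that a common cause must be observed is thus correct for hidden variables that influence selection. By Lemmas 3 and 4, some equivalent $k$-network always has no such variables. All other hidden common causes stay hidden in the construction for (b), and their existence is nevertheless established.

## The Role of the Bound on Selection Variables

An extension that establishes an arc among $k$-networks need not do so among $(k+1)$-networks. The following observation is the substitution in Cooper's Theorem 4, applied inside a larger network. Related transformations at the level of distributions appear in [2].

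**Theorem 3.** Let $s'$ be a new selection variable. Replacing an arc $u\leftrightarrow v$ by $u\leftrightarrow s'\leftrightarrow v$ yields an equivalent network. So does replacing an arc $u\to v$, where $u\in\mathrm{An}(S)$, by $u\to s'\leftrightarrow v$.

**Proof** Each set $\mathrm{An}(X\cup S)$ gains $s'$ and is otherwise unchanged. If $s'$ has a bidirected arc to a node of this set, it joins that node's district and the blocks remain as before. Otherwise it contributes a block with at most one member. In both cases $G^X$ is unchanged. $\square$

The bound is therefore a substantive assumption. If cases pass through several independent filters, the probability of selection factors into a product. Modeling those filters by one variable can violate the assumed correspondence between independence and d-separation, so $k$ must be large enough to count them separately. Our results also take the independence relationships as known. We have not studied the sample size needed to detect them.
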